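# How support-vector classifiers with a cusp kernel perform on thin stripes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stripe model of Paccolat, Spigler and Wyart, a binary label changes sign across $n$ parallel hyperplanes. They predicted that a support-vector classifier trained on $p$ points has test error $\epsilon\sim p^{-\beta}$, with $\beta=\frac{d-1+\xi}{3d-3+\xi}>\frac13$. We determine what remains of this rate when the stripes are thin. We fix $n$ and the dimension $d\ge3$, take data uniform in a box, and use a Matérn kernel with cusp exponent $\xi\in(0,2)$ and bandwidth at least the size of the box.

(i) In the worst case over the positions of the interfaces, the hard-margin exponent is exactly $\beta_n=\max\{\frac{d-1+\xi}{(2n+1)(d-1)+\xi},\frac1d\}$. About $d/2$ interfaces thus restore the curse of dimensionality.

(ii) For $n\ge2$, no deterministic choice of soft-margin penalty improves this exponent.

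(iii) Once $p$ is large enough to resolve the stripes, we find the hard-margin error up to constants for arbitrary positions. For equal widths $w$ its prefactor is $w^{-s(d-1)/(3d-3+\xi)}$ with $s=\min(2n-2,d+\xi-3)$, with a logarithmic correction when the two terms coincide. This disproves the predicted phase diagram for each $n\ge4$ in large enough dimension, and settles the region it left open.

(iv) In the same regime, compressing the invariant directions by $\lambda\le\sqrt p$ divides the error by a factor of order between $\lambda^{2(d-1)/(3d-3+\xi)}$ and $\lambda^{(d-1)\beta}$. Both ends are attained.

## 1 Introduction and related works

The spacing between $p$ random points in dimension $d$ is of order $p^{-1/d}$. A classifier that relies only on nearest neighbors locates a decision boundary to about this precision. It is therefore important to know which structure in the labels allows a kernel method to do better.

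Paccolat, Spigler and Wyart [1] examined the simplest such structure, a label that depends on one coordinate and changes sign across $n$ parallel interfaces. They considered hard-margin support-vector classification (SVC) with a wide isotropic kernel whose cusp at the origin is $|x|^\xi$. For interfaces a distance $w$ apart in a unit box, their scaling argument gives

$$\epsilon\sim w^{-\frac{(d-1)s}{3d-3+\xi}}\,p^{-\beta},\qquad \beta=\frac{d-1+\xi}{3d-3+\xi},\qquad s=\min\big(2\lceil n/2\rceil,\ d+\xi-3\big).\tag{1}$$

This value of $s$ is proposed for $2\le n\le d+\xi-1$. Larger $n$ form a gray region of their phase diagram, where they make no prediction. Their simulations treat $n=1$ and $n=2$. They also argue, from the analysis of a single interface, that contracting the uninformative directions by $\lambda$ multiplies the error by $\lambda^{-2(d-1)/(3d-3+\xi)}$.

Since $\beta>1/3$ in every dimension, Eq. (1) suggests that one-dimensional labels escape the curse of dimensionality. Whether this holds uniformly over such labels depends on the prefactor, which diverges as the stripes get thinner. Our goal is to compute that divergence and to derive its consequences.

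### 1.1 Our contribution

All results hold in the setting of Section 2: $d\ge3$ and $n$ are fixed, the data are uniform, $0<\xi<2$, and the bandwidth is at least the size of the box.

In Section 3 we find the worst-case learning curve over all patterns with $n$ interfaces. Its exponent $\beta_n$ equals $\beta$ for $n=1$, tends to $1/(2n+1)$ in large dimension, and equals $1/d$ once $2n\ge d-1+\xi$. For $n\ge2$ the lower bound holds for every soft-margin penalty that does not depend on the sample, even one chosen with knowledge of the pattern.

In Section 4 we express the hard-margin error of any resolved pattern through a one-dimensional integral. For a fixed pattern this returns the exponent $\beta$ of [1]. For equally spaced interfaces it gives $s=\min(2n-2,d+\xi-3)$. This agrees with Eq. (1) for $n=2,3$, contradicts it whenever $n\ge4$ and $2\lceil n/2\rceil<d+\xi-3$, and covers the gray region.

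In Section 5 we show that, for resolved patterns and $\lambda\le\sqrt p$, the gain from compression predicted in [1] is the smallest possible. The largest possible gain is that of multiplying the number of data by $\lambda^{d-1}$, and thin stripes attain it.

The proofs of the two theorems are in the appendices.

### 1.2 Related works

*Learning curves:* The closest work is [1]. We take from it the model, the picture of a band of support vectors of thickness $\Delta$ and spacing $r_c$, and the word "charges" for the dual variables. Tomasini, Sclocchi and Wyart [2] study kernel ridge regression on a single interface, with proofs for $d=1$ and scaling arguments for larger $d$. Cui, Loureiro, Krzakala and Zdeborová [3] derive SVC exponents when the kernel features are replaced by Gaussian ones. Neither work addresses the dependence on the number and width of the stripes.

*Upper bounds:* Steinwart and Scovel [4] bound the error of Gaussian-kernel SVC under geometric conditions near the boundary. Hanneke and Kontorovich [5] prove a sharp distribution-free bound of order $(\text{radius}/\text{margin})^2/p$ for the hard-margin machine without bias. A bound of that form, fed with our estimate of the margin, would exceed the true error by a factor $(p\epsilon)^{\xi/(d-1)}$.

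*Methods:* Our upper bound is a leave-one-out argument in the spirit of the span bound of Vapnik and Chapelle [6]. Its main inequality is a rigorous, one-sided form of the minimal-disturbance hypothesis of [1]. Our lower bounds use replace-one stability, as in Bousquet and Elisseeff [7], and an estimate for Sobolev functions with prescribed zeros. Such estimates are classical when the zeros fill a domain [8]. Here we need one for a few clustered zeros.

## 2 Support-vector classification and stripe model

### 2.1 The stripe model

Fix $d\ge3$, $0<\xi<2$ and $n\ge1$, and put

$$q=d-1+\xi>2,\qquad \tau=\frac{\xi}{d-1}<1,\qquad \eta=\frac{d+\xi}2 .$$

Thus $q=(d-1)(1+\tau)=2\eta-1$ and $\beta=\frac{1+\tau}{3+\tau}$. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $d,\xi,n$.

The training points $x^1,\dots,x^p$ are independent and uniform in $\Omega=[0,1]\times[0,\ell]^{d-1}$. Here $\ell=1/\lambda$, and $\lambda\ge1$ is the compression factor. We write $x=(x_1,x_\perp)$.

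A *pattern* is a list of interfaces $0<a_1<\dots<a_n<1$. It defines the label $y(x)=\operatorname{sign}\prod_i(x_1-a_i)$, and we put $y^\mu=y(x^\mu)$. We denote by $w$ the smallest width of the $n+1$ stripes. The *regular pattern* of width $w\le\frac1{n+1}$ has equally spaced interfaces, a distance $w$ apart, centered at $x_1=\frac12$.

### 2.2 Definition of the classifier

The kernel $K$ has Fourier transform $(\sigma^{-2}+|\omega|^2)^{-\eta}$, with $\sigma\ge1$. Up to normalization this is the Matérn kernel of parameter $\xi/2$, and the Laplace kernel when $\xi=1$. All estimates are uniform in $\sigma$, so they include the large-bandwidth regime of [1].

Let $\mathcal H=H^\eta(\mathbb R^d)+\mathbb R$, and let $\|f\|$ be the reproducing-kernel norm of the $H^\eta$ part of $f$. The constant part, or bias, is not penalized. For a penalty $C\in(0,\infty]$, the decision function minimizes

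$$J(f)=\tfrac12\|f\|^2+C\sum_{\mu}\big(1-y^\mu f(x^\mu)\big)_+ .\tag{2}$$

The hard-margin classifier is the case $C=\infty$. If all training labels agree, we take $f$ equal to that label. Otherwise, if the optimal biases form an interval, we take its midpoint.

The test error is $\epsilon=\mathbb P(y(z)f(z)\le0)$, averaged over the sample and an independent uniform point $z$.

## 3 Worst-case learning curve

For $p\ge2$ define

$$\beta_n=\max\Big\{\frac{d-1+\xi}{(2n+1)(d-1)+\xi},\ \frac1d\Big\},\qquad
\Delta_n(p)=\begin{cases}p^{-\beta_n}&\text{if }2n\ne q,\\[2pt] p^{-1/d}(\log p)^{-\frac{d-1}{dq}}&\text{if }2n=q.\end{cases}\tag{3}$$

**Theorem 1.** *Let $\lambda=1$. There are constants $c,p_0>0$ such that the following hold for all $p\ge p_0$ and $\sigma\ge1$.*

*(i) The hard-margin classifier satisfies $\sup\epsilon\asymp\Delta_n(p)$, where the supremum is over all patterns with $n$ interfaces.*

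*(ii) Let $n\ge2$. For every regular pattern of width $w\le c\,\Delta_n(p)$ and every deterministic penalty $C\in(0,\infty]$, one has $\epsilon\ge cw$.*

The proof is in Appendix G.

*Note 1:* Taking $w=c\,\Delta_n(p)$ gives one pattern on which every pair $(C,\sigma)$ with $\sigma\ge1$ has error $\gtrsim\Delta_n(p)$. For $n\ge2$, the hard margin is therefore worst-case optimal in this family, up to a constant.

*Note 2:* The inner stripes have total mass $(n-1)w$. Part (ii) says that, at these sample sizes, the classifier is at most a constant factor better than one that ignores them.

**Interpretation:** The following heuristic explains $\beta_n$. Consider a function that changes sign $n$ times in a band of width $\Delta$ and has amplitude one there. It can be continued as the polynomial $\prod_i(x_1-a_i)/\Delta^n$, with squared norm $\Delta^{-2n}$. It can instead be confined to the band, with squared norm $\Delta^{-q}$. Memorizing the $p\Delta$ points of the band with separate bumps costs $(p\Delta)^{1+\tau}$. The stripes are learned when one of the first two options is cheaper than the third. Equating the costs gives $\Delta=p^{-\beta_n}$.

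## 4 Multiple interfaces at given positions

For a given pattern define

$$G(\ell)=\min_j\int_0^\ell t^{\,q-3}\prod_{i\ne j}\min\Big(1,\frac{|a_i-a_j|}{t}\Big)^2dt,\qquad
\Delta_*=(p\lambda^{d-1})^{-\beta}\,G(1/\lambda)^{-\frac{d-1}{3d-3+\xi}} .\tag{4}$$

**Theorem 2.** *There is a constant $c>0$ with the following property. Suppose that the pattern is resolved, meaning $\Delta_*\le c\min(w,1/\lambda)$. Then the hard-margin classifier satisfies $\epsilon\gtrsim\Delta_*$. If also $\lambda\le\sqrt p$, then $\epsilon\asymp\Delta_*$.*

The proof is in Appendix F. For a regular pattern with $w\le\ell$ we have $G(\ell)\asymp\int_0^\ell t^{q-3}\min(1,w/t)^{2n-2}dt$. Evaluating this integral gives the phase diagram.

**Corollary 1.** *Consider the regular pattern of width $w$, with $\lambda\le\min(1/w,\sqrt p)$, and suppose that it is resolved. If $2n\ne q$, the hard-margin classifier satisfies*

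$$\epsilon\asymp\big(w^{s}\lambda^{s+2}\big)^{-\frac{d-1}{3d-3+\xi}}\;p^{-\beta},\qquad s=\min(2n-2,\ d+\xi-3).\tag{5}$$

*If $2n=q$, the same holds with $w^s\lambda^{s+2}$ multiplied by $\log\frac{2}{\lambda w}$.*

For the Laplace kernel in dimension $10$, the comparison with Eq. (1) is as follows.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 to 10 | above 10 |
|---|---|---|---|---|---|---|---|
| $s$ predicted in [1] | 2 | 4 | 4 | 6 | 6 | 8 | open |
| $s$ in Corollary 1 | 2 | 4 | **6** | **8** (with log) | **8** | 8 | **8** |
| $\beta_n$ | 5/23 | 5/32 | 5/41 | 1/10 | 1/10 | 1/10 | 1/10 |

*Note:* Take $\lambda=1$, $n\ge2$ and $2n\ne q$, and put $p^*=w^{-1/\beta_n}$. The two theorems identify $p^*$ as the sample size at which the regular pattern starts to be learned. For $p_0\le p\le cp^*$, every penalty gives $\epsilon\gtrsim w$. For $p\ge p^*/c$, the hard margin gives $\epsilon\asymp w\,(p/p^*)^{-\beta}$.

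## 5 How much can be gained by compressing invariants

**Corollary 2.** *Let $\lambda\le\sqrt p$, and suppose that the pattern is resolved both with and without compression. The hard-margin errors satisfy*

$$\lambda^{-(d-1)\beta}\ \lesssim\ \frac{\epsilon(p,\lambda)}{\epsilon(p,1)}\ \lesssim\ \lambda^{-\frac{2(d-1)}{3d-3+\xi}} .\tag{6}$$

*The right side is attained for $n=1$. The left side is attained by regular patterns with $2n>q$ and $w\le1/\lambda$.*

**Proof.** By Theorem 2 the ratio is of order $[\lambda^qG(1/\lambda)/G(1)]^{-1/(3+\tau)}$. The product in Eq. (4) is nonincreasing in $t$, so a change of variables gives $\lambda^{2-q}G(1)\le G(1/\lambda)\le G(1)$. The first inequality is an equality for $n=1$. The other extreme is Eq. (5) with $s=q-2$. ∎

In large dimension the two exponents in Eq. (6) are approximately $d/3$ and $2/3$. A single interface thus greatly understates what compression can achieve.

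## 6 Conclusion

For the kernels considered here, the dimension-free rate of [1] cannot be made uniform over one-dimensional labels. Each added interface lowers the worst-case exponent until it reaches $1/d$, and for $n\ge2$ a soft margin does not help. Compression of the invariant directions is most effective on these same hard patterns.

Several cases remain outside our proofs: $d=2$, unbounded data, bandwidths smaller than the box, penalties selected from the sample, and the upper bound for $\lambda>\sqrt p$. We have not tracked how the constants depend on $d$ and $n$.

## Appendix A. Norms, charges and scales

*(i) The norm.* Let $|\cdot|_\eta$ be the homogeneous Sobolev seminorm, on $\mathbb R^d$ or on $\mathbb R$. Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. We always have $|f|_\eta\lesssim\|f\|$. For functions supported in $[-4,4]^d$, Poincaré's inequality and $\sigma\ge1$ give the converse. We use four standard consequences.

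- **(N1)** $|f(x)-f(x')|\lesssim\|f\|\,|x-x'|^{\xi/2}$. This is Cauchy–Schwarz in Fourier space.
- **(N2)** Consider copies of a fixed smooth bump, with signs, centers in $\Omega$, radii $\rho_i\le1$ and supports of bounded overlap. Their sum has squared norm $\lesssim\sum_i\rho_i^{-\xi}$. One bump is handled by scaling. For the sum, write $|\cdot|_\eta^2$ as an integral of squared derivatives, or of squared differences of derivatives. Only boundedly many bumps contribute to each value of the integrand.
- **(N3)** If $u$ is smooth and supported within $3\ell$ of an interface, then $\|u(x_1)\prod_{i\ge2}\chi(x_i/\ell)\|^2\lesssim\ell^{d-1}|u|_\eta^2$. This follows by scaling to $\ell=1$ and using Poincaré's inequality for $u$.
- **(N4)** $\int|f(\cdot,x_\perp)|_\eta^2\,dx_\perp\lesssim\|f\|^2$, by Plancherel's identity.

*(ii) The charges.* The optimality conditions for Eq. (2) provide charges $\alpha^\mu\in[0,C]$, almost surely unique, such that

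$$\langle f,\phi\rangle=\sum_\mu\alpha^\mu y^\mu\phi(x^\mu)\quad\text{for all }\phi\in\mathcal H .\tag{7}$$

Moreover $\alpha^\mu>0$ implies $y^\mu f(x^\mu)\le1$, and $\alpha^\mu<C$ implies $y^\mu f(x^\mu)\ge1$.

Taking $\phi=1$ shows that the two classes carry equal charge. Taking $\phi=f$ shows that the total charge $A=\sum_\mu\alpha^\mu$ equals $\|f\|^2$ plus the second term of Eq. (2). Hence

$$\|f\|^2\le A\le2J(f).\tag{8}$$

Let $f,\tilde f$ be trained with the same penalty on samples $S,\tilde S$, with charges $\alpha,\tilde\alpha$. Then

$$\|f-\tilde f\|^2\le\sum_{x\in S\setminus\tilde S}\alpha(x)\big(1-y(x)\tilde f(x)\big)+\sum_{x\in\tilde S\setminus S}\tilde\alpha(x)\big(1-y(x)f(x)\big).\tag{9}$$

To see this, apply Eq. (7) to both solutions with $\phi=f-\tilde f$ and subtract. A common point contributes $(\alpha-\tilde\alpha)y(f-\tilde f)$. This is nonpositive, because $\alpha>\tilde\alpha$ implies $yf\le1\le y\tilde f$, and symmetrically. At the remaining points use $\alpha yf\le\alpha$ and $\tilde\alpha y\tilde f\le\tilde\alpha$.

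*(iii) The scales.* For $h>0$ set

$$\Gamma_j(h)=\int_0^\ell\Big(\frac t\ell\Big)^q\prod_{i=1}^n\min\Big(1,\frac{h+|a_i-a_j|}{t}\Big)^2\frac{dt}t,\qquad\Gamma=\min_j\Gamma_j .\tag{10}$$

These functions are continuous and nondecreasing, and equal $1/q$ for $h\ge\ell$. For $h\le\ell$ and $\kappa\le1$,

$$\Gamma_j(2h)\lesssim\Gamma_j(h),\qquad\Gamma_j(\kappa h)\lesssim\kappa^2\,\Gamma_j(h),\qquad (h/\ell)^q\lesssim\Gamma_j(h)\lesssim(h/\ell)^2 .\tag{11}$$

For the middle estimate, the factor $i=j$ supplies $\kappa^2$ on $t\ge h$. The range $t\le h$ contributes at most $\kappa^2(h/\ell)^q/(q-2)$ to $\Gamma_j(\kappa h)$, and exactly $(h/\ell)^q/q$ to $\Gamma_j(h)$. The other estimates are immediate.

Let $\Delta$ be the solution of $(p\Delta)^{1+\tau}\Gamma(\Delta)=1$, and put

$$N=p\Delta,\qquad r=\ell N^{-1/(d-1)},\qquad\mathcal E=Nr^{-\xi}=\ell^{-\xi}N^{1+\tau}=\frac{\ell^{-\xi}}{\Gamma(\Delta)}=\ell^{d-1}r^{-q}.\tag{12}$$

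The length $r$ plays the role of $r_c$ in [1]. Since $\Gamma\le1/q$, we have $N\ge1$ and $r\le\ell$. Also $\Gamma(\Delta)=(r/\ell)^q$, so Eq. (11) gives $\Delta\lesssim r$ whenever $\Delta\le\ell$.

## Appendix B. Trial functions

Let $D(x)=\min_i|x_1-a_i|$, and define the shells $S_\theta=\{x\in\Omega:\theta\le D(x)<2\theta\}$.

**Lemma 1.** *For $0<\theta\le1$ there is $\psi_\theta\in\mathcal H$ with $y\psi_\theta\ge0$ on $\Omega$, $y\psi_\theta\ge1$ on $S_\theta$, and $\|\psi_\theta\|^2\lesssim\theta^{-\xi}(1+\ell/\theta)^{d-1}$.*

**Proof.** A maximal $\theta/4$-separated subset of $S_\theta$ has $\lesssim(1+\ell/\theta)^{d-1}$ points. At each of them place a bump of radius $\theta/2$, with the sign of the label, and of modulus one within distance $\theta/4$. Apply (N2). ∎

**Lemma 2.** *For $0<h\le\ell$ there is $g_h\in\mathcal H$ with $yg_h\ge0$ on $\Omega$, $yg_h\ge3$ on $\Omega\cap\{D\ge h\}$, and $\|g_h\|^2\lesssim\ell^{-\xi}/\Gamma(h)$.*

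**Proof.** Fix $j$ and $\theta\le\ell$. Let $t$ run over those of $\theta,2\theta,4\theta,\dots$ that are at most $\ell$. Let $\Pi(t)^2$ be the integrand of $\Gamma_j(\theta)$ with respect to $dt/t$. It changes by a bounded factor when $t$ doubles, and its integral over $t\le\theta$ is $\Pi(\theta)^2/q$. Hence $\sum_t\Pi(t)^2\asymp\Gamma_j(\theta)$. Define

$$v_t(x_1)=\chi\Big(\frac{x_1-a_j}t\Big)\prod_i\frac{x_1-a_i}{t+|a_i-a_j|},\qquad u_{j,\theta}=\frac1{\Gamma_j(\theta)}\sum_t\Pi(t)\Big(\frac t\ell\Big)^{q/2}v_t .$$

Each $v_t$ satisfies $yv_t\ge0$. If $x\in S_\theta$ and $a_j$ is its nearest interface, then $|x_1-a_i|\ge(\theta+|a_i-a_j|)/3$ for every $i$. At such points $(t/\ell)^{q/2}yv_t\ge6^{-n}\Pi(t)$, and so $yu_{j,\theta}\gtrsim1$.

The functions $v_t(a_j+t\,\cdot)$ are supported in $[-3,3]$, and their derivatives of each order are uniformly bounded. Thus $|\hat v_t(\omega)|\lesssim t(1+t|\omega|)^{-2\eta-2}$. For $t\le t'$ this yields

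$$(tt')^{q/2}\int|\omega|^{2\eta}|\hat v_t||\hat v_{t'}|\,d\omega\lesssim(t/t')^{1+q/2}.$$

Schur's test gives $|u_{j,\theta}|_\eta^2\lesssim\ell^{-q}/\Gamma_j(\theta)$. After extension by (N3), the squared norm of $u_{j,\theta}$ is $\lesssim\ell^{-\xi}/\Gamma_j(\theta)$.

Sum these extensions over $j$ and over $\theta=2^ih\le\ell$, $i\ge0$. Add $\psi_\theta$ for $\theta=2^ih\in(\ell,1]$. By Eq. (11), the norm of the sum is at most a constant times

$$\ell^{-\xi/2}\Gamma(h)^{-1/2}\sum_{\theta\le\ell}\frac h\theta+\sum_{\theta>\ell}\theta^{-\xi/2}\lesssim\ell^{-\xi/2}\Gamma(h)^{-1/2}.$$

A constant multiple of the sum is the required $g_h$. ∎

**Lemma 3.** *Let $B_0\subset B\subset\Omega$ be defined by conditions on $x_1$ alone, with probabilities $b_0\le b$. Suppose $g\in\mathcal H$ satisfies $yg\ge-1$ on $B_0$, $yg\ge1$ on $B\setminus B_0$, and $yg\ge3$ on $\Omega\setminus B$. Then, for every penalty,*

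$$\mathbb EA\lesssim\|g\|^2+\ell^{-\xi}\,pb_0\,(1+pb)^\tau .$$

**Proof.** For $x^\mu\in B_0$, let $\rho_\mu$ be the distance to the nearest other training point in $B$, capped at $\ell$. Add to $g$ a bump of height $2$, sign $y^\mu$ and radius $\rho_\mu/3$ at each such point.

The supports are disjoint and contain no other training point of $B$. The new function therefore has $yf\ge1$ on the whole sample. By Eq. (8) and (N2), $A\lesssim\|g\|^2+\sum\rho_\mu^{-\xi}$.

For $\rho\le\ell$ we have $\mathbb P(\rho_\mu<\rho\mid x^\mu)\le pb(2\rho/\ell)^{d-1}$. Since $\xi<d-1$, integrating gives $\mathbb E[\rho_\mu^{-\xi}\mid x^\mu]\lesssim\ell^{-\xi}(1+pb)^\tau$. ∎

Taking $g=g_\Delta$ and $B_0=B=\{D<\Delta\}$, we obtain, for a sample of size $p$ or $p+1$,

$$\mathbb E\|f\|^2\le\mathbb EA\lesssim\mathcal E\qquad\text{if }\Delta\le\ell .\tag{13}$$

## Appendix C. Upper bound on the test error

**Proposition 1.** *For every pattern, resolved or not, and every $\lambda\le\sqrt p$, the hard-margin classifier satisfies $\epsilon\lesssim\Delta$.*

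**Proof.**

*(i) Set-up.* Since $\Delta\ge1/p$, we may assume $p\ge q^2$. Then $p\ell\ge q$, which forces $\Delta\le\ell$.

Train $f$ on $p+1$ points, and let $f^{(\mu)}$ be trained without $x^\mu$. Let $\mathcal M$ be the set of points with $y^\mu f^{(\mu)}(x^\mu)\le0$. By exchangeability, $\epsilon=\mathbb E|\mathcal M|/(p+1)$. If all labels agree, $\mathcal M$ is empty. Otherwise both classes carry positive charge.

*(ii) Errors carry large charges.* Let $x^\mu\in\mathcal M$, and let $x^\nu$ be another point with the same label and $\alpha^\nu>0$. Put $\phi=f-f^{(\mu)}$ and $v=y^\mu\phi(x^\mu)$. Then $v\ge1-y^\mu f^{(\mu)}(x^\mu)\ge1$, while $y^\mu\phi(x^\nu)\le0$. By (N1) and Eq. (9),

$$v^2\lesssim\|\phi\|^2|x^\mu-x^\nu|^\xi\le\alpha^\mu v\,|x^\mu-x^\nu|^\xi,$$

and hence

$$\alpha^\mu|x^\mu-x^\nu|^\xi\gtrsim1 .\tag{14}$$

In particular every point of $\mathcal M$ has positive charge: if $\alpha^\mu$ were zero, such a point $x^\nu$ would exist and contradict Eq. (14).

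So Eq. (14) applies to any two points of $\mathcal M$ with the same label. If a set $U$ is covered by $M$ cubes of side $\rho$, it follows that

$$|\mathcal M\cap U|\lesssim M+\rho^\xi\sum_{x^\mu\in U}\alpha^\mu .\tag{15}$$

*(iii) Summation.* For $U=\{D<r\}$ take $\rho=r$. Then $M\lesssim N$, and Eq. (13) gives $\mathbb E|\mathcal M\cap U|\lesssim N$.

The rest of $\Omega$ consists of the shells $S_\theta$ with $\theta=2^ir\le1$, $i\ge0$. By Eq. (7) with $\phi=\psi_\theta$, the expected charge in $S_\theta$ is $\lesssim\mathcal E^{1/2}\|\psi_\theta\|$.

If $\theta\le\ell$, then $\|\psi_\theta\|^2\lesssim\mathcal E(r/\theta)^q$. Taking $\rho=\theta$ in Eq. (15) gives

$$\mathbb E|\mathcal M\cap S_\theta|\lesssim N(r/\theta)^{d-1}+N(r/\theta)^{(d-1-\xi)/2}.$$

These terms sum to $O(N)$.

If $\theta>\ell$, then $\|\psi_\theta\|^2\lesssim\theta^{-\xi}$. Taking $\rho=\sqrt{\theta\ell}$ gives $\mathbb E|\mathcal M\cap S_\theta|\lesssim\sqrt{\theta/\ell}+N^{(1+\tau)/2}$. Altogether,

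$$\mathbb E|\mathcal M|\lesssim N+\sqrt\lambda+N^{(1+\tau)/2}\log(2\lambda).$$

Finally, Eq. (11) and $p\ge\lambda^2$ give

$$1=N^{1+\tau}\Gamma(\Delta)\lesssim N^{1+\tau}(N\lambda/p)^2\le N^4/\lambda^2 .$$

So $\lambda\lesssim N^2$. Since $\tau<1$, we conclude that $\mathbb E|\mathcal M|\lesssim N$. ∎

## Appendix D. Functions that vanish near every interface

The next lemma shows that the same quantity $\Gamma_j$ limits the size of any function with the correct sign changes.

**Lemma 4.** *Let $0<h\le\ell$ and $h_0=\min(h,w/4)$. Suppose that $u\in H^\eta(\mathbb R)+\mathbb R$ has a zero $\zeta_i$ within $h_0$ of each $a_i$. Then, for real $x$ with $|x-a_j|\le h$,*

$$u(x)^2\lesssim L\,\Gamma_j(h)\,R(u),\qquad R(u)=\ell^q|u|_\eta^2+\sup_{|t-t'|\le\ell}|u(t)-u(t')|^2 .$$

*Here $L=\log(2+h/w)$ if $q/2$ is an integer smaller than $n$, and $L=1$ otherwise. The same holds with $n$ and $\Gamma_j$ computed from any subset of the interfaces containing $a_j$.*

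**Proof.**

*(i) Set-up.* By scaling, take $\ell=1$. We may assume $u(x)\neq0$. Note that $|x-\zeta_i|\le2(h+|a_i-a_j|)$. Relabel the zeros so that their distances to $x$ satisfy $\delta_1\le\dots\le\delta_n$, and put $\delta_0=0$. We have $\delta_1\le2h\le2$.

Let $k$ be the largest index with $\delta_k\le2$ and $k\le q/2+1$, and set

$$\Pi(t)=t^{q/2}\prod_{i\le k}\min(1,\delta_i/t).$$

We claim that $\int_0^1\Pi(t)^2\,dt/t\lesssim\Gamma_j(h)$. This would be clear if the product had all $n$ factors. If $\delta_{k+1}>2$, the missing factors equal $1$. If factors are missing for the other reason, then $k>q/2$ and $\Pi$ decays as a power for $t\ge\delta_k$. The integral is then comparable to its part over $t\le\delta_k$, where the missing factors again equal $1$. This proves the claim.

Since $\Pi$ changes by a bounded factor when $t$ doubles, both $\Pi(\delta_{k-1})^2$ and $\sum_t\Pi(t)^2$, over $t=1,\frac12,\frac14,\dots$, are $\lesssim\Gamma_j(h)$.

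*(ii) Decomposition.* Write the Littlewood–Paley decomposition $u=\sum_tu_t$ over the same values of $t$. Here $u_t$ has frequencies of order $1/t$ for $t<1$, and $u_1$ is the convolution of $u$ with a Schwartz function. There are $b_t\ge0$ such that

$$\|u_t^{(m)}\|_\infty\lesssim b_t\,t^{q/2-m},\qquad\sum_tb_t^2\lesssim R(u).$$

For $t<1$ and $0\le m\le k$ this is Bernstein's inequality. For $t=1$ and $1\le m\le k$ it follows from the oscillation term in $R(u)$, because the derivatives of the Schwartz function have integral zero.

*(iii) Divided differences.* Let $\Lambda v=\prod_{i\le k}(x-\zeta_i)\cdot v[x,\zeta_1,\dots,\zeta_k]$, where the bracket is a divided difference. Newton's interpolation formula gives $u(x)=\Lambda u=\sum_t\Lambda u_t$. The mean value theorem and the recurrence for divided differences give

$$|\Lambda v|\le\delta_1\cdots\delta_k\,\|v^{(k)}\|_\infty,$$

$$|\Lambda v|=\delta_1\cdots\delta_{k-1}\big|v[x,\zeta_1,\dots,\zeta_{k-1}]-v[\zeta_1,\dots,\zeta_k]\big|\le2\,\delta_1\cdots\delta_{k-1}\|v^{(k-1)}\|_\infty .$$

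Use the first bound for $t=1$ and for $t\ge\delta_k$, and the second otherwise. For $t=1$ and for $t\ge\delta_{k-1}$ we get $|\Lambda u_t|\lesssim b_t\Pi(t)$. For the remaining $t$ we get

$$|\Lambda u_t|\lesssim b_t\,\Pi(\delta_{k-1})\,(t/\delta_{k-1})^{q/2-k+1}.$$

If the last exponent is positive, Cauchy–Schwarz proves the lemma with $L=1$.

*(iv) The critical case.* Otherwise $k=q/2+1$, so $q/2$ is an integer smaller than $n$. Let $\delta'$ be the smaller of $\delta_{k-1}$ and the diameter of $\{\zeta_1,\dots,\zeta_k\}$. Applying the recurrence once more, to the two extreme nodes of each bracket, gives

$$|\Lambda v|\le4\,\delta_1\cdots\delta_{k-1}\|v^{(k-2)}\|_\infty/\delta' .$$

The remaining $t$ therefore satisfy $|\Lambda u_t|\lesssim b_t\Pi(\delta_{k-1})\min(1,t/\delta')$. Cauchy–Schwarz now loses a factor $\log(2+\delta_{k-1}/\delta')$ in $u(x)^2$. The diameter is at least $w/2$, and $\delta_{k-1}$ exceeds it by at most $\delta_1\le 2h$. Hence $\delta_{k-1}/\delta'\le1+4h/w$.

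The same proof applies to a subset of the interfaces. ∎

We now apply the lemma to the classifier, with any penalty. Let $z$ be independent of the sample, with $|z_1-a_j|\le h$ and $z_\perp$ uniform. Let $\mathcal Z$ be the event that $f(\cdot,z_\perp)$ has a zero within $h_0$ of every interface. Then

$$\mathbb P(\mathcal Z^c)\le\epsilon/h_0,\qquad\mathbb E\big[f(z)^2\mathbf 1_{\mathcal Z}\big]\lesssim L\,\ell^\xi\,\Gamma_j(h)\,\mathbb E\|f\|^2 .\tag{16}$$

Indeed, a line that misses one of these zeros is misclassified along a length at least $h_0$, which gives the first bound. For the second, (N1) and (N4) show that the average of $R(f(\cdot,z_\perp))$ over $z_\perp$ is $\lesssim\ell^\xi\|f\|^2$.

## Appendix E. From test points to training points

Eq. (16) controls $f$ at fresh points. To use the optimality conditions we must transfer this control to training points.

Let $I,I'\subset[0,1]$ be equal or adjacent intervals of length $h$, with $m=ph\ge1$. Let $W,W'\subset\Omega$ be the slabs $x_1\in I$ and $x_1\in I'$. Cut $[0,\ell]^{d-1}$ into cubes of side $\rho$, where $\ell/\rho$ is an integer. This cuts each slab into cells, which contain on average $\bar m=m(\rho/\ell)^{d-1}$ training points.

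**Lemma 5.** *There is a constant $c_0>0$ with the following property. Assume:*

- **(H1)** *$\mathbb P(|f(z)|>\frac18)\le c_0$ for an independent uniform point $z$ of $W$, and likewise for $W'$.*
- **(H2)** *$(\rho+h)^\xi\,\mathbb EA\le c_0m$.*

*Then:*

*(a) If $C=\infty$ and the two slabs carry constant, opposite labels, then $\epsilon\ge\frac h2\cdot\frac{\bar m}{1+\bar m}$.*

*(b) If $\bar m\ge1$, the expected number of training points in $W$ with $|f|<1$ is at least $m/2$.*

**Proof.**

*(i) Change of measure.* Under a law $\mathbb Q$, draw $x^1$ uniformly in $W$ and the other training points as usual. Draw $z$ uniformly in the cell of $W'$ that lies over the same cube as $x^1$. The marginal law of $z$ is uniform in $W'$. Under $\mathbb P$, let $z$ be uniform in $W'$ and independent of an ordinary sample.

Let $M(z)$ count the training points in the cell of $W$ over the same cube as $z$. The function $f$ is symmetric in the training points. Hence any event $F$ concerning $(f,z)$ satisfies

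$$\mathbb Q(F)=\mathbb E\big[\mathbf 1_F\,M(z)/\bar m\big]\le\sqrt{(1+1/\bar m)\,\mathbb P(F)} .\tag{17}$$

If $F$ concerns only $f$ and a point drawn independently of the sample, the same argument with the count in all of $W$ gives $\mathbb Q(F)\le\sqrt{2\,\mathbb P(F)}$.

*(ii) Replacing one point.* Under $\mathbb Q$, replace $x^1$ by an independent uniform point $\tilde x$ of $W$. Call the new solution $\tilde f$ and the charge of the new point $\tilde\alpha$. Then $\tilde f$ has the same law as $f$ and is independent of $(x^1,z)$, while $f$ is independent of $\tilde x$.

By (H1), each of $|\tilde f(x^1)|$, $|\tilde f(z)|$ and $|f(\tilde x)|$ exceeds $\frac18$ with probability at most $\sqrt{2c_0}$. Outside these three events, Eq. (9) gives $\|f-\tilde f\|^2\le\frac98(\alpha^1+\tilde\alpha)$. Both charges have $\mathbb Q$-expectation at most $\mathbb EA/m$.

Since $|x^1-z|\lesssim\rho+h$, (N1), (H2) and Markov's inequality give

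$$|(f-\tilde f)(x^1)-(f-\tilde f)(z)|\le\tfrac14$$

outside a further event of probability $O(c_0)$. For $c_0$ small enough we conclude that

$$\mathbb Q\big(|f(x^1)-f(z)|\le\tfrac12\big)\ge\tfrac34 .$$

*(iii) Conclusion.* In case (a), $y^1f(x^1)\ge1$, so $z$ is misclassified on this event. Eq. (17) gives $\frac9{16}\le(1+1/\bar m)\,\epsilon/h$.

In case (b), Eq. (17) and (H1) give $\mathbb Q(|f(z)|>\frac18)\le\sqrt{2c_0}\le\frac14$. Thus $\mathbb Q(|f(x^1)|<1)\ge\frac12$. The expected count is $m$ times this probability. ∎

## Appendix F. Proof of Theorem 2

*(i) Identification of $\Delta$.* Put $\bar w=\min(w,\ell)$. For $h\le\bar w$, comparing Eqs. (4) and (10) separately on $t\le h$ and $t\ge h$ gives $\Gamma(h)\asymp h^2\ell^{-q}G(\ell)$. On this range, therefore,

$$(ph)^{1+\tau}\Gamma(h)\asymp(h/\Delta_*)^{3+\tau}.$$

If $\Delta_*\le c\bar w$ with $c$ small, it follows that $\Delta\le\bar w$ and $\Delta\asymp\Delta_*$. Proposition 1 gives the upper bound.

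Restricting the integral in Eq. (10) to $[\bar w/2,\bar w]$ gives $(r/\ell)^q=\Gamma(\Delta)\gtrsim(\bar w/\ell)^q(\Delta/\bar w)^2$. Together with Eq. (11), this yields

$$(r/\Delta)^q\gtrsim(\bar w/\Delta)^{q-2},\qquad N^{1+\tau}\gtrsim(\ell/\Delta)^2 .$$

So $r/\Delta$ and $N$ can be made as large as we wish by decreasing $c$.

*(ii) Lower bound.* Choose $j$ with $\Gamma_j(\Delta)=\Gamma(\Delta)$. Let $h=\kappa\Delta$ with $\kappa\le\frac14$, and take $I=(a_j,a_j+h)$ and $I'=(a_j-h,a_j)$. Here $h_0=h$ and $L\lesssim1$. By Eqs. (16), (11) and (13), a test point in either slab satisfies

$$\mathbb P\big(|f(z)|>\tfrac18\big)\le\epsilon/h+O(\kappa^2).$$

Fix $\kappa$ so that the last term is at most $c_0/2$. If $\epsilon\ge c_0h/2$ we are done. Otherwise (H1) holds.

Next take a small constant $\kappa'$ and choose $\rho\in[\kappa'r/2,\kappa'r]$ with $\ell/\rho$ an integer. If $h\le\kappa'r$, then $(\rho+h)^\xi\,\mathbb EA\lesssim\kappa'^\xi N$. Fix $\kappa'$ so that the left side is at most $c_0\kappa N=c_0m$. Finally, use step (i) to fix $c$ so that $h\le\kappa'r$ and $m\ge1$.

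Now (H2) holds, and $\bar m\ge\kappa(\kappa'/2)^{d-1}$. Lemma 5(a) gives $\epsilon\gtrsim\Delta$. ∎

## Appendix G. Proof of Theorem 1

Here $\ell=1$. For $k$ coinciding interfaces and $h\le1$, Eq. (10) becomes

$$\Gamma^{(k)}(h)=\int_0^1t^q\min(1,h/t)^{2k}\,\frac{dt}t\asymp\begin{cases}h^{\min(2k,q)}&\text{if }2k\ne q,\\ h^q\log(2/h)&\text{if }2k=q.\end{cases}\tag{18}$$

In this appendix $\Delta,N,r,\mathcal E$ are defined as in Eq. (12), with $\Gamma^{(n)}$ in place of $\Gamma$. Solving the defining equation gives $\Delta\asymp\Delta_n(p)$.

Every pattern has $\Gamma\ge\Gamma^{(n)}$, so Proposition 1 gives the upper bound in part (i). The lower bound in part (i) follows from Theorem 2 with $a_1=\frac12$ if $n=1$, and from part (ii) if $n\ge2$. It remains to prove part (ii).

*(i) Set-up.* Put $\xi'=\min(\xi,1)$. By Eq. (18), $\Gamma^{(n)}(h)\le\Gamma^{(2)}(h)\lesssim h^{2+\xi'}$. Let

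$$\kappa=\max\big(nw/\Delta,\ \Delta^{\xi'/3}\big).$$

By the choice of $c$ and $p_0$, the numbers $\kappa$, $\Delta$ and $w$ are as small as we wish. For $h\ge\Delta$, the function $\Gamma_j(h)$ computed from any $k$ of the interfaces is comparable to $\Gamma^{(k)}(h)$.

Suppose that $\epsilon\le c_1w$, where $c_1\le c_0/8$ is a small constant to be fixed at the end. We derive a contradiction.

*(ii) The total charge is small.* We claim that

$$\mathbb EA\lesssim\kappa^{2/3}\mathcal E.\tag{19}$$

If $n$ is even, the outer stripes are positive. Put $T=\kappa^{-1/3}\Delta\le1$. Apply Lemma 3 with $g=1+g_T$, with $B=\{D<T\}$, and with $B_0$ the union of the negative stripes. By Lemma 2 and Eq. (11), $\|g\|^2\lesssim1/\Gamma^{(n)}(T)\lesssim\kappa^{2/3}\mathcal E$. The second term of Lemma 3 is $\lesssim\kappa N(\kappa^{-1/3}N)^\tau\le\kappa^{2/3}\mathcal E$.

If $n$ is odd, let $g=(x_1-\frac12)/(\kappa\Delta)$, multiplied by a fixed cutoff equal to $1$ on $\Omega$. Take $B_0=B=\{|x_1-\frac12|<3\kappa\Delta\}$. Then

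$$\|g\|^2\lesssim(\kappa\Delta)^{-2}\le\kappa\Delta^{-2-\xi'}\lesssim\kappa\mathcal E,$$

and the second term of Lemma 3 is also $\lesssim\kappa\mathcal E$. This proves Eq. (19).

*(iii) Many points violate the margin.* Call $h\in[\Delta,\frac14]$ *admissible* if $\mathbb P(|f(z)|>\frac18)\le c_0$ for every fixed $z_1\in[a_n,a_n+h]$, with $z_\perp$ uniform and independent of the sample. In Eq. (16) we have $h_0=w/4$, so $\mathbb P(\mathcal Z^c)\le4c_1\le c_0/2$.

The value $h=\Delta$ is admissible. To see this, it suffices by Eq. (19) to show that the factor $L\,\Gamma_j(\Delta)$ in Eq. (16) can be taken $\lesssim\log(2/\kappa)/\mathcal E$. This is clear if $L=1$ or if $\kappa=nw/\Delta$. In the remaining case $\kappa=\Delta^{\xi'/3}$, and $q/2$ is an integer smaller than $n$. We then use only $q/2$ of the interfaces. For these, $L=1$ and

$$\Gamma^{(q/2)}(\Delta)\asymp\Delta^q\log(2/\Delta)\lesssim\log(2/\kappa)/\mathcal E .$$

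Using only two interfaces, for which $L=1$, we also obtain a constant $c_2>0$ such that

$$h\in[\Delta,\tfrac14]\text{ is admissible whenever }h^{2+\xi'}\,\mathbb EA\le c_2 .\tag{20}$$

Let $h$ be admissible, and consider the $\lfloor h/\Delta\rfloor$ consecutive slabs of width $\Delta$ to the right of $a_n$. Apply Lemma 5(b) to each, with $W'=W$ and with $\rho\in[r,2r]$ the inverse of an integer. We have $m=N$ and $\bar m\ge1$. Hypothesis (H2) follows from Eq. (19) and $\Delta\lesssim r$.

Each slab thus contains on average at least $N/2$ training points with $|f|<1$. For $C=\infty$ this is already a contradiction. For $C<\infty$ these points have charge $C$. Hence

$$\mathbb E\sum_{x_1^\mu>a_n}\alpha^\mu\ge\frac{Cph}4,\qquad\text{and, if }h\ge2\Delta,\qquad\mathbb E\sum_{x_1^\mu>a_n}\alpha^\mu\big(x_1^\mu-\tfrac12\big)\gtrsim Cph^2 .\tag{21}$$

*(iv) Even $n$.* The expected charge of the negative class is at most $Cpnw\le\kappa\,Cp\Delta$. By Eq. (21) with $h=\Delta$, that of the positive class is at least $Cp\Delta/4$. The two must be equal, which is a contradiction.

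*(v) Odd $n$: the penalty must be of order $1/p$ or less.* Put $T=(Cp)^{-1/3}$. Compare $f$ with $g=(x_1-\frac12)/(T+nw)$, cut off as before. The hinge loss of $g$ is at most $2$, and it vanishes where $|x_1-\frac12|\ge T+nw$. Eq. (8) gives

$$\mathbb EA\lesssim T^{-2}+Cp\,(T+nw)\lesssim Cp\,(T+nw).$$

By Eq. (21), there is a constant $M$ such that every admissible $h$ satisfies $h\le M(T+nw)$.

Apply this to $h=\Delta$, with $M\kappa\le\frac12$. We get $\Delta\le2MH'$ with $H'=T$, that is $\Delta\le2MT$, and then $nw\le\kappa\Delta\le T$. So $\mathbb EA\lesssim T^{-2}$, and every admissible $h$ is at most $2MT$. If $T$ were below a sufficiently small constant, Eq. (20) would make $3MT$ admissible. Hence $T\gtrsim1$, that is, $Cp\lesssim1$.

*(vi) Odd $n$: such a penalty gives too large a slope.* Now $A\le Cp\lesssim1$, so by Eq. (20) some constant $h$ is admissible. Also, by Eq. (7) and (N1),

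$$\|f\|^2=\sum_\mu\alpha^\mu y^\mu\big(f(x^\mu)-f(x^1)\big)\lesssim A\|f\|,$$

and so $\|f\|\lesssim Cp$.

The kernel is a constant multiple of $\int_0^\infty u^{\xi/2-1}e^{-u/\sigma^2}e^{-|x|^2/4u}\,du$. Hence, uniformly in $\sigma\ge1$,

$$|x'|^2-|x|^2\lesssim K(x)-K(x')\lesssim1\qquad\text{for }|x|\le|x'|\le\sqrt d .$$

Let $z^\pm=(\frac12\pm t,z_\perp)$, with $t\in[\Delta,\frac14]$ and $z_\perp$ uniform. Then $|z^--x|^2-|z^+-x|^2=4t(x_1-\frac12)$, and

$$f(z^+)-f(z^-)=\sum_\mu\alpha^\mu y^\mu\big[K(z^+-x^\mu)-K(z^--x^\mu)\big].$$

In the two outer stripes $y^\mu$ is the sign of $x_1^\mu-\frac12$, so each term from these stripes is $\gtrsim\alpha^\mu t\,|x_1^\mu-\frac12|$. The inner stripes carry expected charge at most $Cpnw$. By Eq. (21), there is a constant $c_3>0$ such that

$$\mathbb E\big[f(z^+)-f(z^-)\big]\ge Cp\,\big(c_3t-O(w)\big).$$

For an upper bound, apply Eq. (16) with two interfaces at scale $2t$, and use (N1) on $\mathcal Z^c$. This gives

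$$\mathbb E\big|f(z^+)-f(z^-)\big|\lesssim Cp\,\big(t^{1+\xi'/2}+c_1\big).$$

Therefore $t\lesssim t^{1+\xi'/2}+c_1+w$, with a constant independent of $c_1$ and $\kappa$. Choose first $t$ small, then $c_1$ small, and finally $c$ small and $p_0$ large. The inequality then fails, and this contradiction completes the proof. ∎
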